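# Remarks on the coloring model on the disc: Fisher–Hartwig singularities on a hard wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the large $n$ behaviour of the normal matrix integral of Balaska and Rühl for fixed exponents $a,b$ with real parts less than one. The power of $n$ changes from $0$ to $ab/2$ to $ab$ as the eigenvalues reach the wall $|w|=1$ and are pressed against it. We also allow several fixed singular points on the wall, and radial subharmonic potentials with a convergent edge profile. If the Laplacian of the potential is at least a positive power of $n$, a product formula of Fisher–Hartwig type holds in this whole range of exponents, without the oscillating terms of Basor and Tracy. For zero potential it can fail.

## 1 THE MODEL

Di Francesco, Eynard and Guitter [1] count three-colored triangulations with a formal two-matrix integral. Balaska and Rühl [2] turn it into a convergent integral over the eigenvalues of one normal matrix,

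$$\int_{|w_i|<1}|\Delta(w)|^2\prod_{i=1}^n(1-w_i)^{-a}(1-\bar w_i)^{-b}\,e^{-\kappa|w_i|^2}\,d^2w_i .\tag{1}$$

In their notation $a=Np$, $b=Nq$, $\kappa=N/t$, and they require

$$\operatorname{Re}a<1,\qquad \operatorname{Re}b<1.\tag{2}$$

They then let $N\to\infty$ at fixed $p,q$, which for positive $p,q$ leaves the domain (2). We ask how (1) behaves when $a,b$ stay fixed inside it. The integral has two unusual features: the singular point lies on the wall, and the exponents of $1-w$ and $1-\bar w$ are independent.

We keep these features and generalize the rest. Fix distinct points $\zeta_1,\dots,\zeta_d$ of the unit circle $\mathbb T$ and pairs $(a_j,b_j)$ satisfying (2). Put

$$\phi(w)=\prod_j(1-w/\zeta_j)^{-a_j},\qquad \psi(w)=\prod_j(1-\zeta_jw)^{-b_j},\qquad W=\prod_{j\ne j'}(1-\zeta_{j'}/\zeta_j)^{-a_jb_{j'}},$$

with principal branches. Let $Q$ be a real radial $C^2$ function on the open disc with $\partial\bar\partial Q\ge\kappa\ge0$. Both $Q$ and $\kappa$ may depend on $n$. We study

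$$Z_n=\Big\langle\prod_{i=1}^n\phi(w_i)\psi(\bar w_i)\Big\rangle ,$$

where the average is for the probability density proportional to $|\Delta(w)|^2\prod e^{-Q(w_i)}$ on $|w_i|<1$. The case $d=1$, $\zeta_1=1$, $Q=\kappa|w|^2$ is (1) divided by its value at $a=b=0$.

The role of the incomplete gamma function of [2] is played by

$$m(h)=\int_0^\infty e^{-\Phi_h(y)}dy,\qquad \Phi_h(y)=(h+1)y+Q(e^{-y/2}),$$

which is finite exactly for $h>-1$. Let $S_h$ be a random variable with density $e^{-\Phi_h}/m(h)$ on $y>0$, and set

$$\sigma(h)=\mathbb E S_h,\qquad L=1/\sigma(n),\qquad X_n=LS_n .$$

Thus $1/L$ measures the distance of the $n$-th orbital from the wall, and $X_n$ is its rescaled profile. Since $\mathbb EX_n=1$, convergence of $X_n$ in law can always be arranged by passing to a subsequence.

**Theorem 1.** *Suppose that $L\to\infty$ and $X_n\to X$ in law. If $d\ge2$, suppose also that $\kappa\ge L^\epsilon$ for some $\epsilon>0$. Then, locally uniformly for exponents satisfying (2),*

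$$Z_n\prod_jL^{-a_jb_j}\longrightarrow W\prod_j\Psi_X(a_j,b_j).\tag{3}$$

*The function $\Psi_X$ is holomorphic on (2), with $\Psi_X(0,0)=1$. It depends only on the law of $X$, and it determines this law. If $X=1$, then $\Psi_X=1$. If $X$ is exponential, then $\Psi_X$ equals*

$$\Psi_*(a,b)=\frac{G(2-a)\,G(2-b)}{G(2-a-b)},$$

*where $G$ is the Barnes function.*

For the potential of [2] this gives the following.

**Theorem 2.** *Let $Q=\kappa|w|^2$, with $\kappa\ge0$ if $d=1$ and $\kappa\ge n^\epsilon$ if $d\ge2$. Let the exponents satisfy (2), and put $s_n=(n-\kappa)/\sqrt n$.*

*(i) If $n/\kappa\to\tau\in(0,1)$, then $Z_n\to\prod_{j,j'}(1-\tau\zeta_{j'}/\zeta_j)^{-a_jb_{j'}}$.*

*(ii) If $n/\kappa\to1$ and $s_n\to-\infty$, then $Z_n\sim W\prod_j(1-n/\kappa)^{-a_jb_j}$.*

*(iii) If $s_n\to s\in\mathbb R$, then (3) holds with $L\sim\sqrt n/\mathbb EY_s$ and $X=Y_s/\mathbb EY_s$. Here $Y_s$ has density proportional to $e^{-sy-y^2/2}$ on $y>0$.*

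*(iv) If $s_n\to+\infty$, then $Z_n\sim W\prod_j(n-\kappa)^{a_jb_j}\,\Psi_*(a_j,b_j)$.*

For eigenvalues on the circle, $Z_n$ is a Toeplitz determinant, and a formula of the shape (3) was conjectured by Fisher and Hartwig [3]. There it needs the real parts of the jump exponents $(b_j-a_j)/2$ to differ by less than one. Otherwise oscillating terms can compete with it, as Basor and Tracy found [4] and Deift, Its and Krasovsky proved in general [5]. For example, $\phi=1-w$, $\psi=1+w$ gives $(1+(-1)^n)/2$ on the circle, while (iv) gives the limit $1/2$. Theorems 1 and 2 have no such restriction. We show in Section 5 that the hypothesis on $\kappa$ cannot simply be dropped.

The closest results in the plane concern $a_j=b_j$. Webb and Wong [6] treat one point in the bulk of the Ginibre ensemble. Bourgade, Dubach, Hartung and Keles [7] treat several bulk points and general potentials, and Lahiry and Wolfs [8] allow growing integer exponents. Deaño and Simm [9] treat integer exponents at a soft edge. Moments at one point of $\mathbb T$ are known for truncated unitary matrices [10], which include the case $Q=0$. The expansions at a hard wall in [11, 12] are for rotation invariant singularities. We know of no earlier result of the form (3) for point singularities on a wall that cuts the eigenvalue support.

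The proof starts from the character expansion [1, 13] and Okounkov's formula [14], as Borodin and Okounkov do on the circle [15]. The separation of the singular points is in the spirit of Basor's localization theorem [16]. Below, $n$ is large, and constants $C,c$ are independent of $n$ and locally uniform in the exponents.

## 2 THE CHARACTER EXPANSION

We first collect what we need about $m$. Since

$$\Phi_h''(y)=e^{-y}\,\partial\bar\partial Q\ge\kappa e^{-y},\tag{4}$$

the density of $S_h$ is log-concave, and so is the tail $\bar F$ of $S_h/\sigma(h)$. Hence $\bar F(x)-e^{-x}$ changes sign at most once, from $+$ to $-$, and its integral is zero. Integration by parts gives the standard comparison $\mathbb E\varphi(S_h/\sigma(h))\le\int_0^\infty\varphi(x)e^{-x}dx$ for convex $\varphi$. Put

$$\mu_n(u)=\frac{m(n+Lu)}{m(n)}=\mathbb Ee^{-uX_n}.$$

The comparison and Jensen's inequality give

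$$\mathbb ES_h^i\le i!\,\sigma(h)^i,\qquad \mu_n(u)\ge e^{-u}\quad(u\in\mathbb R),\qquad \mu_n(u)\le\frac1{1+u}\quad(u>-1).\tag{5}$$

In particular $L\le n+1$.

Log-concavity also gives $\bar F(x)\le\bar F(x_0)^{x/x_0}$ for $x\ge x_0$. So when positive variables with log-concave densities converge in law, their means converge. Moreover, if $X_n\to X$, then

$$\mu_n(u)\to\mu(u):=\mathbb Ee^{-uX}\in(0,\infty]\qquad\text{for every real }u.\tag{6}$$

This is clear for $u\ge0$, and it is Fatou's lemma if $\mu(u)=\infty$. Otherwise choose $v>|u|$ and a continuity point $x_0$ with $\mathbb P(X>x_0)<e^{-vx_0}$. Then $\mathbb P(X_n>x)\le e^{-vx}$ for $x\ge x_0$ and large $n$, which gives uniform integrability. By (5) and Vitali's theorem, (6) holds with all derivatives, locally uniformly on $u>-1$.

The hypothesis $\kappa\ge L^\epsilon$ enters only through the next estimate, in which we may assume $\epsilon\le2$. Let

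$$f(u)=e^u\mu_n(u)\in[1,\infty],\qquad g(h)=1/f\big((h-n)/L\big),$$

and let $\nabla$ be the backward difference. If $L\to\infty$ and $\kappa\ge L^\epsilon$, then for every $M$

$$|\nabla^Mg(h)|\le C_ML^{-\epsilon M/2}\qquad\text{for all }h\le n.\tag{7}$$

To see this, write $g(h)=\exp\big(-\int_h^n(\sigma-1/L)\big)$ for $h>-1$. The function $\sigma$ decreases from $+\infty$, so there is an $h_0$ with $\sigma(h_0)=1/2$. The Brascamp–Lieb inequality [17] states that $\operatorname{Var}S_h\le\mathbb E[1/\Phi_h''(S_h)]$. With (4) and the comparison above it gives

$$-\sigma'(h)=\operatorname{Var}S_h\le\kappa^{-1}\mathbb Ee^{S_h}\le2/\kappa\qquad(h\ge h_0).$$

Therefore $g\le\exp(-\kappa(\sigma-1/L)^2/4)$ on $[h_0,n]$. On this interval (5) yields

$$|g^{(M)}|\le C_M\sigma^Mg\le C_M'(L^{-1}+\kappa^{-1/2})^M.$$

This proves (7) for $h\ge h_0+M$. For smaller $h$ we use $\sigma(h_0+M)\ge1/2-2M/\kappa\ge1/4+1/L$, which gives $0\le g(h)\le g(h_0+M)\le e^{-\kappa/64}$.

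We now expand $Z_n$. By (2), the Taylor coefficients $\phi_h,\psi_h$ are $O(h^{-c})$, and $m(h)=O(1/h)$ at fixed $n$. Andréief's identity therefore gives

$$Z_n=\det\Big[\sum_h\phi_{h-k}\psi_{h-l}\,m(h)\Big]_{k,l=0}^{n-1}\Big/\prod_{h=0}^{n-1}m(h),$$

with absolutely convergent sums. For a partition $\lambda$ put $s_\lambda(\phi)=\det[\phi_{\lambda_i-i+j}]$ and $\mathfrak S(\lambda)=\{\lambda_i-i:i\ge1\}$. With $\xi=e^{-1/L}$, the Cauchy–Binet formula gives the absolutely convergent series

$$Z_n=\sum_\lambda\xi^{|\lambda|}s_\lambda(\phi)s_\lambda(\psi)\prod_{k\ge0,\ k\in\mathfrak S(\lambda)}f(k/L)\prod_{k<0,\ k\notin\mathfrak S(\lambda)}\frac1{f(k/L)}.\tag{8}$$

A partition with $\ell>n$ rows contributes zero, since $-\ell\notin\mathfrak S(\lambda)$ and $f(-\ell/L)=\infty$.

Identify $\ell^2(\mathbb Z)$ with $L^2(\mathbb T)$, and let $P$ be the projection on the modes $k<0$. A function of $u$ will also denote the diagonal operator with entries taken at $u=k/L$. Put

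$$r=\sqrt\xi,\qquad J(z)=\frac{\phi(rz)}{\psi(r/z)},\qquad K=JPJ^{-1},\qquad H=K-P,$$

where $J$ acts by multiplication. Okounkov's formula [14] states that for finite $F\subset\mathbb Z$

$$\sum_{\lambda:\ F\subset\mathfrak S(\lambda)}\xi^{|\lambda|}s_\lambda(\phi)s_\lambda(\psi)=E\det[K_{kl}]_{k,l\in F},\qquad E=\prod_{j,j'}(1-\xi\zeta_{j'}/\zeta_j)^{-a_jb_{j'}}.\tag{9}$$

It is an identity of power series in $r$. It converges absolutely for $|r|<1$, by the Cauchy–Schwarz inequality and the Cauchy identity. As $L\to\infty$ we have $E\sim W\prod_j L^{a_jb_j}$, so we must find the limit of $Z_n/E$.

## 3 THE FREDHOLM DETERMINANT

In this section and the next we assume the hypotheses of Theorem 1. The norm of $K$ may grow like a large power of $L$. To avoid this growth we conjugate by $J$ for the modes near $k=0$, and use contour integrals for the others.

Fix smooth functions $\chi,\eta$ with values in $[0,1]$. We take $\chi=0$ on $u\le-1/2$ and $\chi=1$ on $u\ge0$, while $\eta=1$ on $|u|\le1/2$ and $\eta=0$ on $|u|\ge3/4$. Define

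$$f_1=f^{\chi},\quad f_2=f^{\chi-1},\quad A_i=\eta\,(f_i-1),\quad B=(1-\eta)(f_1-f_2),\quad D=1+A_1P\ge1,$$

with $f_1=1$ on $u\le-1/2$. The $A_i$ converge in $C_c^\infty(\mathbb R)$ by (6). Note that

$$A_2(1-P)=0,\qquad A_1PB=0.\tag{10}$$

For the moment replace $f$ by $1$ outside a finite range $-k_1\le k\le k_2$, with $k_1,k_2>L$. Among $A_i,B,D$ this changes only $B$. The two products in (8), multiplied by $\det D$, equal $\prod_{k\in\mathfrak S}f_1\prod_{k\notin\mathfrak S}f_2$. Expanding this and using (9), we get

$$Z_n\det D=E\det\big(f_1K+f_2(1-K)\big)=E\det\big(1+A_1K+A_2(1-K)+BH\big).\tag{11}$$

The function $J$ is holomorphic and nonzero off the rays $\zeta_j[0,r]$ and $\zeta_j[1/r,\infty)$. Both $J$ and $1/J$ grow at most like a power at $0$ and $\infty$. For $|\operatorname{Im}x|\le cL$ we can write $J(\zeta_je^{x/L})=c_jJ_j(x)$, where

$$J_j(x)=\mathcal J_j(x)\,e^{O((1+|x|)/L)},\qquad \mathcal J_j(x)=(\tfrac12-x)^{-a_j}(\tfrac12+x)^{b_j},\tag{12}$$

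and $c_j$ is a nonzero constant times $L^{a_j-b_j}$.

Let $\Gamma^+$ consist of the two banks of $[1/2,\infty)$, and let $\Gamma^-$ be the curve at distance $1/4$ from $(-\infty,-1/2]$. Put $\Sigma^\pm=-\Gamma^\pm$. All four are oriented as deformations of the upward imaginary axis. The sets $\Gamma=\Gamma^+\cup\Gamma^-$, $\Sigma=\Sigma^+\cup\Sigma^-$ and $i\mathbb R$ are at mutual distance at least $1/4$. Condition (2) says exactly that $\mathcal J_j$ is locally integrable on $\Gamma$ and $1/\mathcal J_j$ on $\Sigma$.

We take $d$ copies of each contour, with the points $z=\zeta_je^{x/L}$ for $x\in\Gamma$ and $w=\zeta_{j'}e^{y/L}$ for $y\in\Sigma$. We use three $L^2$ spaces. The last column gives the measure against which kernels are integrated.

| space | measure defining the norm | measure for kernels |
|---|---|---|
| $\mathcal H_{\mathbb T}$ | $L\,d\theta/2\pi$ | $L\,d\theta/2\pi$ |
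| $\mathcal H_\Gamma$ | $e^{-\lvert x\rvert/4}\,\lvert\mathcal J_j(x)\,dx\rvert$ | $J_j(x)\,dx/2\pi i$ |
| $\mathcal H_\Sigma$ | $e^{\lvert y\rvert/4}\,\lvert\mathcal J_{j'}(y)^{-1}dy\rvert$ | $J_{j'}(y)^{-1}dy/2\pi i$ |

Let $\mathsf C_{\alpha\beta}:\mathcal H_\beta\to\mathcal H_\alpha$ have the kernel $w/(L(z-w))$, with $z$ on $\alpha$ and $w$ on $\beta$. Let $V$ and $V'$ have the kernels

$$V(k;j,x)=c_jL^{-1}z^{-k},\qquad V'(j',y;l)=c_{j'}^{-1}w^l$$

for $x\in\Gamma^\pm$, $\pm k\ge L/2$ and for $y\in\Sigma^\pm$, $\pm l\ge L/2$, and zero otherwise. Then $V:\mathcal H_\Gamma\to\ell^2$ and $V':\ell^2\to\mathcal H_\Sigma$ are bounded at fixed $n$. If $\Pi$ is the projection on $|k|\ge L/2$, we claim that

$$\Pi HJ=V\mathsf C_{\Gamma\mathbb T},\qquad J^{-1}H\Pi=\mathsf C_{\mathbb T\Sigma}V',\qquad \Pi H\Pi=V\mathsf C_{\Gamma\Sigma}V'.\tag{13}$$

Indeed, $\oint_{\mathbb T}\frac{v(w)\,dw}{2\pi i(z-w)}$ equals $Pv(z)$ for $|z|>1$ and $(P-1)v(z)$ for $|z|<1$. The $k$-th Fourier coefficient of $HJv$ is that of $JPv$ for $k\ge0$, and that of $J(P-1)v$ for $k<0$. We push the contour defining this coefficient outwards to $\Gamma^+$ or inwards to $\Gamma^-$. This is allowed since $|k|\ge L/2$ is large, and it gives the first identity.

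Similarly, $J^{-1}Hw^l$ equals $P(w^l/J)$ for $l\ge0$ and $(P-1)(w^l/J)$ for $l<0$. Pushing $w$ to $\Sigma^+$ or $\Sigma^-$ gives the second identity.

For the third, multiply the second by $J$, take the $k$-th coefficient and move $z$ as before. The pole $z=w$ is crossed only if $k>0>l$. Its residue contributes a multiple of $\int_{\Sigma^-}w^{l-k}dy=0$. This proves (13).

Now put $R_i=J^{-1}A_iJ-A_i$ and $\tilde A=A_1-A_2+R_1-R_2$. By (10),

$$U:=J^{-1}\big(A_1K+A_2(1-K)\big)J=A_1P+R_1P+R_2(1-P),\qquad UJ^{-1}B=\tilde A\,J^{-1}HB .$$

Conjugate the operator in (11) by $J$. The identity $\det(1+ST)=\det(1+TS)$ turns its determinant into

$$\det\big(1+U+(J^{-1}B)(\Pi HJ)\big)=\det\begin{pmatrix}1+U&\tilde AJ^{-1}HB\\ \Pi HJ&1+\Pi HB\end{pmatrix}.$$

Insert (13), move the factor $\operatorname{diag}(1,V)$ from the left to the right, and divide the first row by $D$. The result is

$$\frac{Z_n}E=\det(1+\mathcal K),\qquad \mathcal K=\begin{pmatrix}D^{-1}\big(R_1P+R_2(1-P)\big)&D^{-1}\tilde A\,\mathsf C_{\mathbb T\Sigma}\mathcal B\\ \mathsf C_{\Gamma\mathbb T}&\mathsf C_{\Gamma\Sigma}\mathcal B\end{pmatrix},\tag{14}$$

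where $\mathcal B=V'BV$. These steps are legitimate because $A_i,B$ have finite rank and $\mathsf C_{\Gamma\mathbb T}$ is trace class. The latter follows by expanding its kernel in a geometric series.

The kernel of $\mathcal B$ vanishes unless $(y,x)\in\Sigma^\pm\times\Gamma^\pm$ with equal signs. There it is

$$\frac{c_j}{c_{j'}}\,\frac1L\sum_k\Big(\frac{\zeta_{j'}}{\zeta_j}\Big)^k\beta(k/L),\qquad \beta(u)=1_{\pm u>0}\,B(u)\,e^{u(y-x)}.\tag{15}$$

For the upper sign put $\omega=x-y-1=|x|+|y|-1\ge0$. On $u>0$ we then have

$$\beta(u)=(1-\eta)\big(\mu_n(u)-e^{-u}\big)e^{-\omega u},\qquad 0\le\beta(u)\le\frac{e^{-\omega u}}{1+u}.\tag{16}$$

For the lower sign, $|B|\le1$ and $\operatorname{Re}(y-x)\ge\max(1/2,\,|x|+|y|-1/2)$. Since $\beta=0$ on $|u|\le1/2$, we obtain

$$\frac1L\sum_k|\beta(k/L)|\le Ce^{-(|x|+|y|)/4}\big(1+\log_+\omega^{-1}\big),\tag{17}$$

where the logarithm is absent for the lower sign. By (2) and (12), the right side is a Hilbert–Schmidt kernel from $\mathcal H_\Gamma$ to $\mathcal H_\Sigma$.

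We can now remove the truncation at fixed $n$, first letting $k_1\to\infty$ and then $k_2\to\infty$. In (8) both limits are dominated, because $f\ge1$. In (14) only $\mathcal B$ changes, and it converges in Hilbert–Schmidt norm by (17). It is always multiplied by an operator $\mathsf C$, which is Hilbert–Schmidt by (19) below. So $\mathcal K$ converges in trace norm, and (14) holds for the true $Z_n$.

## 4 THE SCALING LIMIT

Write $\zeta_j=e^{i\theta_j}$, and cut $\mathbb T$ into the $d$ arcs of points nearest to each $\zeta_j$. On the $j$-th arc put $\theta=\theta_j+\vartheta/L$ and $\delta(\theta)=1+|\vartheta|$. This embeds $\mathcal H_{\mathbb T}$ in $d$ copies of $L^2(\mathbb R,d\vartheta/2\pi)$, and we extend operators by zero. All spaces are now independent of $n$.

We say that an operator *splits* if it converges to a direct sum over $j$ whose $j$-th term depends only on $a_j,b_j$, $\mu$ and the fixed cutoffs. We shall prove that $\mathcal K$ splits in Hilbert–Schmidt norm, and that its trace behaves in the same way:

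$$\mathcal K\to\bigoplus_j\mathcal K_j,\qquad \operatorname{tr}\mathcal K\to\sum_j\gamma_j.\tag{18}$$

*The operators $\mathsf C$.* For $|\operatorname{Im}v|\le\pi$ we have $|e^v-1|\ge c\min(1,|v|)$. Hence

$$\Big|\frac{w}{L(z-w)}\Big|\le C\ \text{ on }\Gamma\times\Sigma,\qquad \Big|\frac{w}{L(z-w)}\Big|\le\frac C{\delta(\theta)}\ \text{ if one of the two points is }e^{i\theta}.\tag{19}$$

The kernel tends to $0$ for $j\ne j'$. For $j=j'$ it tends to $1/(x-y)$, where $i\vartheta$ is the coordinate on $\mathbb T$. By (12) and dominated convergence, the three operators $\mathsf C$ in (14) split in Hilbert–Schmidt norm.

*The operator $\mathcal B$.* For $j=j'$, (15) is a Riemann sum. By (6) and the monotonicity of $\mu_n$, it converges for almost all $(x,y)$ to the corresponding integral formed with $\mu$. It is dominated by (17).

For $j\ne j'$ the factor $c_j/c_{j'}$ can be as large as $L^C$. Summing by parts $M$ times, we bound (15) by

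$$C_ML^{C-1}\sum_k|\nabla^M\beta(k/L)|,\tag{20}$$

with differences taken in $k$. For the upper sign, (5) gives $\int_0^\infty|\mu_n^{(i)}|=\mathbb EX_n^{i-1}\le(i-1)!$ for $i\ge1$. From (16) and Leibniz's rule we get

$$\sum_k|\nabla^M\beta(k/L)|\le L^{1-M}\int|\beta^{(M)}|\,du\le C_ML^{1-M}(1+\omega)^Me^{-\omega/2}.$$

For the lower sign, $B(k/L)=(1-\eta(k/L))(1-g(n+k))$. Each difference of $e^{k(y-x)/L}$ brings a factor of modulus at most $|y-x|/L$, and only $k\le M-L/2$ contributes. So (7) gives

$$\sum_k|\nabla^M\beta(k/L)|\le C_ML^{1-\epsilon M/2}(1+|y-x|)^Me^{-\operatorname{Re}(y-x)/3}.$$

If $M$ is large, (20) is therefore $o(1)\,e^{-(|x|+|y|)/4}$ for both signs. Thus $\mathcal B$ splits in Hilbert–Schmidt norm. This is the step that excludes the Basor–Tracy terms, and it is not needed when $d=1$.

*The operators $R_i$.* We drop the index $i$. The kernel of $R$ is $\hat A(\theta-\theta')(e^\Lambda-1)$, where

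$$\hat A(\theta)=\frac1L\sum_kA(k/L)e^{ik\theta},\qquad \Lambda=\log J(e^{i\theta'})-\log J(e^{i\theta}).$$

The function $\log J$ is single valued on $\mathbb T$. Write $\theta-\theta'=T/L$ modulo $2\pi$, with $|T|\le\pi L$. Then $|\hat A|\le C_M(1+|T|)^{-M}$ for all $M$. From $|\partial_\theta\log J|\le CL/\delta(\theta)$ we get both $|\Lambda|\le C\log(2+|T|)$ and $|\Lambda|\le C|T|(1+|T|)/\delta(\theta)$. Consequently

$$|e^\Lambda-1|\le\frac{C(1+|T|)^C}{\delta(\theta)},\qquad |e^\Lambda-1-\Lambda|\le\frac{CT^2(1+|T|)^C}{\delta(\theta)^2}.\tag{21}$$

The region $\delta(\theta)+|T|>\rho$ therefore contributes $O(1/\rho)$ to the squared Hilbert–Schmidt norm, uniformly in $n$. In the remaining region both points lie on one arc. There $\hat A$ converges and $e^\Lambda\to\mathcal J_j(i\vartheta')/\mathcal J_j(i\vartheta)$, uniformly. So $R$ splits in Hilbert–Schmidt norm.

*The diagonal operators.* Each of $P$, $D^{-1}$, $A_i$ is given by a real function $\nu_n(u)$. These functions converge pointwise and have uniformly bounded supremum and variation. We claim that such an operator splits strongly, the limit on each $L^2(\mathbb R)$ being the Fourier multiplier $\lim\nu_n$.

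If the supports lie in a fixed compact set, the kernel is $O(1/(1+|T|))$ and converges pointwise. The image of a bounded, compactly supported vector is then $O(1/\delta(\theta))$, and dominated convergence applies. This covers $1_{|u|\le\rho}$, so $\lim_n\|1_{|u|>\rho}\,v\|\to0$ as $\rho\to\infty$ for every $v$. The general case follows.

Multiplication on either side by strongly convergent self-adjoint operators preserves Hilbert–Schmidt convergence. This proves the first half of (18).

*The trace.* The block $\mathsf C_{\Gamma\Sigma}\mathcal B$ splits in trace norm. It remains to treat $\operatorname{tr}(\nu R)$ for $(\nu,R)=(PD^{-1},R_1)$ and $(1-P,R_2)$. At fixed $T$ the mean of $\Lambda$ over $\theta$ is zero. Hence

$$R_{kk}=\int_{-\pi L}^{\pi L}e^{-ikT/L}\hat A(T/L)\,\varrho(T)\,\frac{dT}{2\pi L},\qquad \varrho(T)=\int(e^\Lambda-1-\Lambda)\,\frac{L\,d\theta}{2\pi}.$$

By (21), $|\varrho(T)|\le CT^2(1+|T|)^C$. Also $\varrho$ converges pointwise to a sum of $d$ terms, the $j$-th depending only on $a_j,b_j$. Summation by parts gives

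$$\operatorname{tr}(\nu R)=\int_{-\pi L}^{\pi L}\hat A(T/L)\,\varrho(T)\,\frac{\sum_ke^{-ikT/L}\,\nabla\nu(k/L)}{L(1-e^{-iT/L})}\,\frac{dT}{2\pi}.$$

The numerator is bounded and tends to the Fourier–Stieltjes transform of $\lim\nu_n$. Dominated convergence completes the proof of (18).

For trace class operators $\det(1+\mathcal K)=e^{\operatorname{tr}\mathcal K}\det_2(1+\mathcal K)$, and $\det_2$ is continuous in Hilbert–Schmidt norm [18, Ch. 9]. So (14) and (18) give (3), with

$$\Psi_X(a_j,b_j)=e^{\gamma_j}\,{\det}_2(1+\mathcal K_j).\tag{22}$$

The case $d=1$ of (3) shows that (22) does not depend on the cutoffs and that $\Psi_X(0,0)=1$. Our bounds are locally uniform in the exponents, and $Z_n/E$ is holomorphic in them. By Vitali's theorem the convergence is locally uniform and $\Psi_X$ is holomorphic.

## 5 THE CONSTANTS

If $X=1$, then $f\to1$, so the limits of $A_i$ and $B$ vanish. Then $\gamma_j=0$ and $\mathcal K_j$ is strictly triangular. Hence $\Psi_X=1$.

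To evaluate $\Psi_X$ for exponential $X$ we may use $Q=0$ and $d=1$. Here $m(h)=1/(h+1)$, $L=n+1$, and $X_n$ is exactly exponential. Gauss's summation formula gives

$$\int_{|w|<1}(1-w)^{k-a}(1-\bar w)^{l-b}\,\frac{d^2w}\pi=\frac{\Gamma(2-a-b+k+l)}{\Gamma(2-a+k)\,\Gamma(2-b+l)}.$$

We apply Andréief's identity in the basis $(1-w)^k$, together with $\det[\Gamma(v+k+l)]_{k,l=0}^{n-1}=\prod_{k<n}k!\,\Gamma(v+k)$. This gives

$$Z_n=\prod_{k=0}^{n-1}\frac{\Gamma(k+2)\,\Gamma(k+2-a-b)}{\Gamma(k+2-a)\,\Gamma(k+2-b)}=\Psi_*(a,b)\,\frac{G(n+2)\,G(n+2-a-b)}{G(n+2-a)\,G(n+2-b)}\sim n^{ab}\,\Psi_*(a,b).$$

Next take $d=1$ and $a=-1$ with general $Q$. Only one-column partitions contribute to (8), so $Z_n=\sum_q\frac{(-b)_q}{q!}\,\mu_n(-q/L)^{-1}$. For $\operatorname{Re}b<0$, (5) and (6) then give

$$\Psi_X(-1,b)=\frac1{\Gamma(-b)}\int_0^\infty\frac{u^{-b-1}\,du}{\mathbb Ee^{uX}}.$$

By uniqueness for the Mellin transform, $\Psi_X$ determines $\mathbb Ee^{uX}$ on $0<u<1$, and hence the law of $X$. This completes the proof of Theorem 1.

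We turn to Theorem 2. For $Q=\kappa|w|^2$ the density of $S_n$ is proportional to

$$\exp\{-(n+1-\kappa)y-\kappa(e^{-y}-1+y)\}.$$

If $s_n\to+\infty$, then $(n-\kappa)S_n$ tends to a standard exponential variable. If $s_n\to s$, then $\sqrt n\,S_n\to Y_s$. For $s_n\to-\infty$, note that $\kappa e^{-S_n}$ is a gamma variable of shape $n+1$ conditioned to be less than $\kappa$. The condition has probability tending to one, so $S_n/\log(\kappa/n)\to1$ in probability. In each case the means converge, by Section 2. Since $L\le n+1$, Theorem 1 gives (ii), (iii) and (iv).

In case (i), $L$ stays below some $L_0$, $\xi\to\tau$ and $X_n\to1$. Each term of (8) then tends to $\tau^{|\lambda|}s_\lambda(\phi)s_\lambda(\psi)$, and by (9) we need only a summable majorant. Write $\lambda=(p_1,p_2,\dots|q_1,q_2,\dots)$ in Frobenius coordinates. By (5), the coefficient of $s_\lambda(\phi)s_\lambda(\psi)$ is at most

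$$v_\lambda=\prod_i\frac{e^{-q_i/L_0}}{1+p_i/L_0}.$$

For hooks, $s_{(p|q)}(\phi)=\sum_{i=0}^q(-1)^i\phi_{p+1+i}\,e_{q-i}$, where $e_i$ are the coefficients of $1/\phi(-w)$. This is $O((1+p)^{-c}(1+q)^C)$, so the matrix $\Omega_{pq}=s_{(p|q)}(\phi)\,v_{(p|q)}^{1/2}$ is Hilbert–Schmidt. Giambelli's formula gives $\sum_\lambda|s_\lambda(\phi)|^2v_\lambda=\det(1+\Omega^*\Omega)<\infty$. The same holds for $\psi$, and the Cauchy–Schwarz inequality proves (i).

Finally, (3) can fail when $d=2$ and $\kappa=0$. Take $\phi=(1-w)^2$ and $\psi=(1+w)^2$, for which (iv) gives $Z_n\to1/16$ when $\kappa\ge n^\epsilon$. Only partitions with at most two columns contribute to (8). Put $y_1=n+1-\lambda_1'$ and $y_2=n+2-\lambda_2'$, where $\lambda'_1,\lambda'_2$ are the column lengths. For $Q=0$ we find

$$Z_n=-\sum_{1\le y_1<y_2\le n+2}\frac{(-1)^{y_1+y_2}\,y_1y_2\,(y_2-y_1)^2}{(n+1)(n+2)}=\frac{\Theta_2^2-\Theta_1\Theta_3}{(n+1)(n+2)},\qquad \Theta_i=\sum_{y=1}^{n+2}(-1)^yy^i .$$

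For even $n$ this equals $(n+2)(n+4)/(8(n+1))$, which is unbounded. We do not claim that $\kappa\ge L^\epsilon$ is the weakest condition that excludes such terms.
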